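\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\allowdisplaybreaks

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\pacc}{p_{\mathrm{acc}}}
\newcommand{\mT}{\mathcal T}
\newcommand{\mU}{\mathcal U}

\begin{document}
\mainmatter
\title{A Literal Failure Probability Costs Half the Key\\
in Classical Privacy Amplification\\ against Quantum Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of a Literal Failure Probability}
\institute{}
\maketitle

\begin{abstract}
Quantum Key Distribution (QKD) delivers keys within trace distance
$\epsilon$ of perfect, and such a key is often said to be perfect
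except with probability $\epsilon$. Read literally, this means that
whatever the eavesdropper measures, there is an event of probability
$1-\epsilon$ given which the key is exactly uniform and independent of
her outcome. The trace distance does not imply this, and we study what
it costs to make it true. Hashing any $\epsilon$-secure $n$-bit key to
$\frac12(n-\log\frac1\epsilon)$ bits gives a literal failure
probability of at most $5\epsilon$. For classical post-processing of a
shared string, the factor $\frac12$ is optimal for every state of the
eavesdropper, once she may add a weak coherent probe; this holds up to
terms logarithmic in the error and the probe strength, and a polynomial
change of the error. For BB84 with one key basis, a vanishing fraction
of tests and reconciliation by universal hashing, the threshold is
exactly half the Shor-Preskill rate. Above it, an attack with vanishing
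disturbance makes the probability of a perfect key tend to zero. No
rate is lost if the eavesdropper is classical, or if the key is
measured from distilled entanglement in a random basis. Finally, if the
output state itself must be a mixture containing a perfect key, then no
finite protocol can grow key: the weight of a perfect $\ell$-bit key
that can be guaranteed from $n$ pre-shared bits is at most
$2^{n-\ell}$. None of this affects the composable security of QKD.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Quantum Key Distribution (QKD) \cite{BB84} lets Alice and Bob turn a
short shared secret into a long one. The short secret is spent on
Wegman-Carter authentication \cite{WC} and is replenished from the
output. That output is not perfectly secret. A security proof shows
that its joint state with the eavesdropper, Eve, is within trace
distance $\epsilon$ of an ideal state \cite{BHLMO,RK}.

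This guarantee is often explained by saying that the key is perfect
except with probability $\epsilon$. In that picture partial knowledge
is a simple matter, since in nearly all rounds there is none.
Cederl\"of and Larsson \cite{CL} studied authentication in a different
picture, where Eve can rule out some key values in \emph{every} round.
Abidin and Larsson \cite{AL} treated such knowledge in terms of trace
distance. They showed that it can raise the forging probability,
conditioned on a tag from a set $\mT$, by $|\mT|\epsilon$, although the
unconditioned probability rises by at most $\epsilon$. Their aim was to
settle a dispute on the meaning of the security parameter.

A key with an excluded value can have a tiny trace distance to the
uniform, and still be perfect with probability zero. It is therefore
natural to ask which picture describes the keys that QKD produces, and
what it costs to obtain the first one. Against a classical Eve the
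difference is removed by a little extra hashing. We show that against a
quantum Eve, the cost of removing it by classical means is half the
key.

\subsection*{Related work, and results of this paper}

There are two established justifications for calling $\epsilon$ a
failure probability. The first is that for each measurement, the real
and ideal outcomes can be coupled so that they agree except with
probability $\epsilon$ \cite{RK,PR}. This is correct, but conditioning
on agreement biases the ideal key. The second is due to Ferradini,
Sandfuchs, Wolf and Renner \cite{FSWR}. They start from mixtures
$\rho=(1-\epsilon)\sigma+\epsilon\sigma'$, close this relation under
symmetry and the triangle inequality, and recover the trace distance up
to a factor of two. Neither argument claims an event given which the
real key is perfect.

Yuen \cite{Yuen14,Yuen16} argued that the phrase should be read
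literally, and gave examples where it then fails. He and Hirota
\cite{Hirota} asked for stronger criteria, and Renner \cite{Renner}
replied that composable security does not need them. To our knowledge,
it has not been determined at what rate the literal statement can be
achieved. The sharp results on privacy amplification, such as
\cite{RT}, concern distances from the ideal state.

Our starting point is that the literal statement is a question of
\emph{state exclusion}, the task behind the theorem of Pusey, Barrett
and Rudolph \cite{PBR}. Its semidefinite program is from \cite{BJOP},
and its value is a quantum Doeblin coefficient, see \cite{GHNW}. We
prove the following.
\begin{enumerate}
\item Every $\epsilon$-secure key has literal failure probability
  $O(\epsilon)$ after being hashed to slightly less than half its length
  (Theorem~\ref{thm:half}). There is no need for $\epsilon$ to be
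  exponentially small in the key length.
\item If Eve may add a weak coherent probe to her state, then no
  classical post-processing of a shared string gives more than half the
  ordinary key length, up to logarithmic terms and a polynomial change
  of the error (Theorems~\ref{thm:attack} and~\ref{thm:double}).
\item The probe is available in protocols with one key basis and a
  vanishing fraction of tests. For BB84 of this kind, with error rate
  $Q$ and reconciliation by universal hashing, the rate $1-2h(Q)$
  becomes exactly $\frac12-h(Q)$ (Corollary~\ref{cor:bb84}). With random
  linear hashing and $Q>0$, even a passive Eve rules out a key value at
  rates close to $1-2h(Q)$, for any basis probabilities
  (Theorem~\ref{thm:passive}).
\item No rate is lost against a classical Eve, or when distilled
  entanglement is measured in a random basis (Theorem~\ref{thm:noloss}).
\item If the output state itself must be a mixture containing a perfect
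  key, then Shannon's bound applies to every finite protocol without
  pre-shared entanglement (Theorem~\ref{thm:shannon}).
\end{enumerate}
The closest result we know to the last item is that of Singh and Wilde
\cite{SW}, on heralded distillation of perfect key with one-way
communication. Here success need not be heralded, communication is
two-way, and a pre-shared key is allowed.

Section~\ref{sec:background} gives definitions and the facts we cite,
and Section~\ref{sec:exclusion} some lemmas on excluded key values. The
factor of two is proved in Section~\ref{sec:half} and applied to QKD
protocols in Section~\ref{sec:rates}. Mixtures are treated in
Section~\ref{sec:mixture}, and conclusions are drawn in
Section~\ref{sec:conclusions}.

\section{Background}
\label{sec:background}

All systems are finite-dimensional and logarithms are binary. We write
$h$ for the binary entropy, $D(p\|Q)$ for the binary relative entropy,
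and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. The public channel is
authenticated, and the decision to accept or abort is public.

A protocol outputs $\ell$-bit keys $K$ for Alice and $K'$ for Bob, and
we put $L=2^\ell$. Eve's system $E$ includes the public transcript. Let
$\rho_{kk'}$ be her unnormalized state when the protocol accepts with
$K=k$ and $K'=k'$, and put
\begin{equation*}
  \rho_k=\rho_{kk},\qquad \rho_E=\sum_{k,k'}\rho_{kk'},\qquad
  \pacc=\Tr\rho_E.
\end{equation*}

\begin{definition}[Trace distance security]
  The key is \emph{$\epsilon$-secure} if its trace distance $\delta$ to
  the ideal state $\frac1L\sum_k\proj{kk}\otimes\rho_E$ is at most
  $\epsilon$. Explicitly,
  \begin{equation}\label{eq:delta}
    2\delta=\sum_k\big\|\rho_k-\tfrac1L\rho_E\big\|_1
    +\Pr\{\text{accept},K\ne K'\}.
  \end{equation}
\end{definition}

\begin{definition}[Literal failure probability]\label{def:literal}
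  Fix a measurement of $E$. An event, possibly on an enlarged
  probability space, is \emph{good} if it implies acceptance and $K=K'$,
  and if conditioned on it $K$ is uniform and independent of Eve's
  outcome. The \emph{probability of a perfect key} is
  \begin{equation*}
    \pi=\inf_{\text{measurements}}\ \max_{G\text{ good}}\ \Pr\{G\},
  \end{equation*}
  and the \emph{literal failure probability} is $\varphi=\pacc-\pi$.
\end{definition}
The empty event counts as good. This is a lenient version of the
literal reading, since the good event may depend on Eve's measurement
and nobody needs to know whether it occurred.

Before the final key is computed, the data is a classical string $W$.
Its joint state with Eve is $\sum_w\proj w\otimes\rho_w$, which we take
to be normalized. We measure Eve's knowledge of $W$ by a form of the
hypothesis-testing entropy, cf.~\cite{TH}.

\begin{definition}[List test]
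  A \emph{list test} of size $\lambda$ and error $\xi$ is a family of
  operators $0\le T_w\le I$ on $E$ such that
  \begin{equation*}
    \sum_wT_w\le\lambda I,\qquad \sum_w\Tr\rho_w(I-T_w)\le\xi.
  \end{equation*}
\end{definition}
For a classical Eve, an example is a list of at most $\lambda$
candidates that contains $W$ except with probability $\xi$.

\begin{definition}[Weak probe]
  Let $0<\beta^2\le\eta<1$. Eve has an \emph{$(\eta,\beta)$-probe} on
  $W$ if she holds an extra register, and the joint state is
  \begin{equation}\label{eq:probe}
    \sum_w\proj w\otimes\rho_w\otimes\proj{\psi_w},\qquad
    \ket{\psi_w}=\sqrt{1-\eta}\,\ket\bot+\beta\ket w.
  \end{equation}
  Here $\ket\bot$ is orthogonal to all $\ket w$. Any missing weight
  $\eta-\beta^2$ belongs to a branch that Eve can recognize, and in
  which the state is arbitrary.
\end{definition}
When $\beta^2=\eta$, the state \eqref{eq:probe} is at trace distance
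$\sqrt\eta$ from the one where the extra register is just $\ket\bot$.

We will use three known facts.

\smallskip\noindent\textbf{(F1)} For $A,B\ge0$ we have
$\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ \cite{PS}.

\smallskip\noindent\textbf{(F2)} Hash $W$ to $m$ bits with a public
function from a Universal$_2$ family, and let $\delta_m$ be the trace
distance of the result to a uniform string independent of Eve. If
$\rho_w\le\sigma+\Delta_w$ for all $w$, with $\sigma,\Delta_w\ge0$, then
\begin{equation}\label{eq:lhl}
  \delta_m\le2s+\tfrac12\sqrt{2^m\Tr\sigma},\qquad
  s=\Big(2\sum_w\Tr\Delta_w\Big)^{1/2}.
\end{equation}
This combines the smoothing lemma
$H_{\min}^s(W|E)\ge-\log\Tr\sigma$ \cite{DR,TCR} with the leftover hash
lemma $\delta_m\le2s+\frac122^{(m-H^s_{\min}(W|E))/2}$ \cite{RK,TL}. For
$n$ independent copies of a state, $\delta_m\to0$ whenever $m/n$ tends
to a limit below the single-copy entropy $H(W|E)$ \cite{TCR}.

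\smallskip\noindent\textbf{(F3)} The geometric mean
$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ of positive definite
operators is symmetric, monotone in both arguments, and at most
$\frac12(A+B)$ \cite[Ch.~4]{Bhatia}. The formula also gives
$(A\otimes B)\#(A'\otimes B')=(A\#A')\otimes(B\#B')$.

\section{Perfect keys and excluded key values}
\label{sec:exclusion}

We first express $\pi$ through a game in which Eve tries to name a
value that is \emph{not} the key. A random answer loses with
probability $1/L$, and $\pi$ measures how far below this she can get.
The formula is the exclusion form of the Doeblin coefficient
\cite{GHNW}.

\begin{lemma}\label{lem:exclusion}
  With the minimum taken over all POVMs indexed by key values,
  \begin{equation}\label{eq:pi}
    \pi=L\min_{\{M_k\}}\sum_k\Tr M_k\rho_k,
  \end{equation}
  and $\delta\le\varphi\le L\delta$. If Eve has a measurement that
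  either gives up or names a key value $Z$, then
  \begin{equation}\label{eq:name}
    \pi\le L\Pr\{Z=K\}+\Pr\{\text{Eve gives up}\}.
  \end{equation}
\end{lemma}
\begin{proof}
  Fix a POVM $\{N_e\}$. An event that implies acceptance and $K=K'$ is
  good exactly when its joint probability with $(k,e)$ does not depend
  on $k$. The largest good event therefore has probability
  $L\sum_e\min_k\Tr N_e\rho_k$. Merging outcomes with the same minimizing
  $k$ shows that this is at least the right-hand side of \eqref{eq:pi}.
  Taking $\{N_e\}$ to be an optimal $\{M_k\}$ gives the reverse
  inequality. For \eqref{eq:name}, let Eve answer uniformly at random
  instead of giving up.

  By semidefinite duality \cite{BJOP}, there is a Hermitian $X$ with
  $X\le\rho_k$ for all $k$ and $L\Tr X=\pi$. Then also $X\le\rho_E/L$.
  Subtracting $\sum_k\proj{kk}\otimes X$ from the real state, or from
  the ideal state, leaves a positive operator of trace $\varphi$. Hence
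  $\delta\le\varphi$. Finally, for an optimal POVM,
  $\varphi=L\sum_k\Tr M_k(\rho_E/L-\rho_k)\le L\delta$.\hfill$\square$
\end{proof}

Thus literal security implies composable security. The bound
$\varphi\le L\delta$ has the same form as the term $|\mT|\epsilon$ in
\cite{AL}, and it is useless for long keys. Note also from
\eqref{eq:pi} that when a public seed is used, $\pi$ is the average of
its values for the individual seeds.

The next lemma is our tool for lower bounds on $\pi$. It involves a
sum over key values, where the trace distance would only need an
average. This is the source of the factor of two.

\begin{lemma}\label{lem:lower}
  Suppose that $L\rho_k\ge(e+d_k)(e+d_k)^\dagger$ for all $k$, where $e$
  and $d_k$ are matrices and $\|e\|_2\le1$. Then
  \begin{equation*}
    \pi\ge\|e\|_2^2-2\Big(\sum_k\|d_k\|_2^2\Big)^{1/2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  For any POVM, $\sum_k\|M_k^{1/2}e\|_2^2=\|e\|_2^2$ and
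  $\|M_k^{1/2}d_k\|_2\le\|d_k\|_2$. The Cauchy-Schwarz inequality gives
  \begin{equation*}
    L\sum_k\Tr M_k\rho_k\ge\sum_k\|M_k^{1/2}(e+d_k)\|_2^2
    \ge\|e\|_2^2-2\|e\|_2\Big(\sum_k\|d_k\|_2^2\Big)^{1/2}.
  \end{equation*}
  Now use \eqref{eq:pi}.\hfill$\square$
\end{proof}

For upper bounds, we need an operator version of the fact that when a
list is spread over $J$ bins, most bins receive a small part of it.

\begin{lemma}\label{lem:markov}
  Let $Y_1,\dots,Y_J\ge0$ satisfy $\sum_zY_z\le\lambda I$, and let
  $\gamma>0$. There are projectors $\Pi_z$ with
  \begin{equation*}
    \Pi_zY_z\Pi_z\le\frac{\lambda}{\gamma J}I,\qquad
    \frac1J\sum_z(I-\Pi_z)\le\gamma I.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\Pi_z$ project on the eigenvalues of $Y_z$ that are at most
  $\lambda/(\gamma J)$. Then $I-\Pi_z\le(\gamma J/\lambda)Y_z$, and we
  sum over $z$.\hfill$\square$
\end{proof}

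\begin{lemma}\label{lem:lists}
  \emph{(a)} For each $\kappa>0$, $n$ independent copies of a state of
  $WE$ admit list tests of size $2^{n(H(W|E)+\kappa)}$ whose error tends
  to zero.

  \emph{(b)} Suppose there is a list test of size $\lambda$ and error
  $\xi$. Let $S=s(W)$ be an $r$-bit string whose joint state with $E$ is
  at trace distance $\delta'$ from the uniform string independent of
  $E$. If Eve is given $S$, then for each $\gamma>0$ she has a list test
  of size $\lambda2^{-r}/\gamma$ and error $2\xi+3(\gamma+\delta')$.
\end{lemma}
\begin{proof}
  For a projector $\Pi$ and $0\le T\le I$, writing $\Pi=I-(I-\Pi)$ gives
  $\Pi(I-T)\Pi\le2(I-T)+2(I-\Pi)$. Therefore
  \begin{equation}\label{eq:union}
    I-\Pi T\Pi\le2(I-T)+3(I-\Pi).
  \end{equation}

  (a) Let $\rho_w$ and $\rho_E$ refer to all $n$ copies. Let $P_w$
  project on the eigenvalues of $\rho_w$ that are at least
  $2^{-n(H(WE)+\kappa/2)}$, and let $\Pi$ project on those of $\rho_E$
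  that are at most $2^{-n(H(E)-\kappa/2)}$. With $T_w=\Pi P_w\Pi$,
  \begin{equation*}
    \sum_wT_w\le2^{n(H(WE)+\kappa/2)}\,\Pi\rho_E\Pi
    \le2^{n(H(W|E)+\kappa)}I.
  \end{equation*}
  The error tends to zero by \eqref{eq:union} and the law of large
  numbers.

  (b) Apply Lemma~\ref{lem:markov} to $Y_s=\sum_{w:s(w)=s}T_w$, and use
  the operators $\proj{s(w)}\otimes\Pi_{s(w)}T_w\Pi_{s(w)}$. They have
  the stated size. The test $\sum_s\proj s\otimes(I-\Pi_s)$ has
  probability at most $\gamma$ when $S$ is uniform and independent of
  $E$, and so at most $\gamma+\delta'$ in the actual state. The error
  bound follows from \eqref{eq:union}.\hfill$\square$
\end{proof}

\section{Literal security with classical post-processing}
\label{sec:half}

An example shows how far apart $\delta$ and $\varphi$ can be. Let the
key be uniform and shared, and let Eve hold only the probe state
$\ket{\psi_k}=\sqrt{1-\eta}\ket\bot+\sqrt\eta\ket k$. This key is
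$2\sqrt\eta$-secure. If Eve measures in the standard basis, she learns
the key with probability $\eta$ and otherwise learns nothing, just as
the literal reading suggests. But she can instead use the vectors
\begin{equation*}
  \ket{m_z}=\frac1{(1+\gamma)\sqrt L}
  \Big(\ket\bot-\sqrt{\tfrac{1-\eta}\eta}\,\ket z\Big),\qquad
  \gamma=\frac1{\sqrt{\eta L}}.
\end{equation*}
The triangle inequality gives $\sum_z\proj{m_z}\le I$, and she gives up
on the remaining outcome. The amplitude $\langle m_z|\psi_k\rangle$
vanishes for $k=z$, and has the same value for all other $k$. So with
probability $(1-\eta)(1-1/L)/(1+\gamma)^2$ she obtains an outcome $z$,
and the key is then uniform on the values \emph{other than} $z$. This
is a distribution of the kind studied in \cite{CL}. It occurs in nearly
every round as soon as $1/L\ll\eta\ll1$, for instance with
$\eta=10^{-40}$ and a key of a thousand bits.

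Hashing weakens the attack, because Eve must then cancel a whole bin of
key values at once. The next theorem shows that this defeats every
attack once each bin has as many elements as there are bins.

\begin{theorem}\label{thm:half}
  \emph{(Half of the key suffices.)} Let Alice and Bob hold an
  $\epsilon$-secure $n$-bit key, and let $1\le\ell\le n$. They publicly
  choose a uniform nonzero $a\in\mathrm{GF}(2^n)$, multiply their keys
  by $a$, and keep the first $\ell$ bits. The resulting key satisfies
  \begin{equation}\label{eq:half}
    \varphi\le2\epsilon+\sqrt{8\epsilon}\;2^{\ell-n/2}.
  \end{equation}
  In particular, $\varphi\le5\epsilon$ if
  $\ell\le\frac12(n-\log\frac1\epsilon)$.
\end{theorem}
\begin{proof}
  Let $N=2^n$, and let $\rho_k$ refer to the original key. Put
  \begin{equation*}
    e_k=\sqrt{N\rho_k},\qquad e=\frac1N\sum_ke_k,\qquad
    v=\frac1N\sum_k\|e_k-e\|_2^2.
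  \end{equation*}
  The mean minimizes the mean square distance, so (F1) and
  \eqref{eq:delta} give
  \begin{equation*}
    v\le\frac1N\sum_k\|e_k-\sqrt{\rho_E}\|_2^2
    \le2\epsilon-\Pr\{\text{accept},K\ne K'\}.
  \end{equation*}
  It follows that
  $1\ge\|e\|_2^2=\sum_k\Tr\rho_k-v\ge\pacc-2\epsilon$.

  Let $f$ be the hash function. Each bin $f^{-1}(z)$ has $B=N/L$
  elements. Put $d_z=\frac1B\sum_{k\in f^{-1}(z)}(e_k-e)$, and let
  $\rho'_z$ be Eve's state when both hashed keys equal $z$. Since a
  covariance is positive,
  \begin{equation*}
    L\rho'_z\ge\frac1B\sum_{k\in f^{-1}(z)}e_ke_k^\dagger
    \ge(e+d_z)(e+d_z)^\dagger.
  \end{equation*}
  Any two distinct keys collide with the same probability
  $c=(B-1)/(N-1)$, and $\sum_k(e_k-e)=0$. Therefore
  \begin{equation*}
    \E_f\sum_z\|d_z\|_2^2
    =\frac1{B^2}\sum_{k,k'}\Pr\{f(k)=f(k')\}\langle e_k-e,e_{k'}-e\rangle
    =\frac{(1-c)Nv}{B^2}\le\frac{2\epsilon L^2}N.
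  \end{equation*}
  Apply Lemma~\ref{lem:lower} for each $f$ and average, using the
  concavity of the square root.\hfill$\square$
\end{proof}

We now show that the loss cannot be avoided by a better hash function,
by added noise, or by interaction. The attack extends the example to an
arbitrary state of Eve.

\begin{theorem}\label{thm:attack}
  \emph{(Exclusion beyond half of the entropy.)} Suppose Eve has a list
  test for $W$ of size $\lambda$ and error $\xi$, and in addition an
  $(\eta,\beta)$-probe on $W$. Let a public message $C$ and Alice's
  $\ell$-bit key $K$ be generated from $W$ by any classical channel.
  Assume that, when $W$ has the distribution $\Tr\rho_w$, some function
  $g$ satisfies $\Pr\{K\ne g(W,C)\}\le\zeta$. Then, whatever Bob outputs
  and whenever the protocol aborts,
  \begin{equation}\label{eq:attack}
    \pi\le\xi+\zeta+\eta+2^{-\ell}
    +3\Big(\frac{\lambda}{\beta^2\,2^{2\ell}}\Big)^{1/3}.
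  \end{equation}
\end{theorem}
\begin{proof}
  Put $\gamma=(\lambda/\beta^2L^2)^{1/3}$ and $\alpha=\sqrt{1-\eta}$. We
  may assume $\gamma+1/L<1$. Eve gives up in the exceptional branch of
  the probe. Otherwise she waits for the message $C=c$. Let
  $\mathcal B_z=\{w:g(w,c)=z\}$, and let $\Pi_z$ be the projectors that
  Lemma~\ref{lem:markov} gives for $Y_z=\sum_{w\in\mathcal B_z}T_w$.
  Define maps from $E$ and the probe to $E$ by
  \begin{equation*}
    U_z=\frac1{\sqrt L}\,\Pi_z\otimes\bra\bot,\qquad
    V_z=\frac{\alpha}{\beta\sqrt L}\sum_{w\in\mathcal B_z}
    \Pi_zT_w\otimes\bra w.
  \end{equation*}
  Clearly $\sum_zU_z^\dagger U_z\le I$. Since $T_w^2\le T_w$,
  \begin{equation*}
    V_zV_z^\dagger\le\frac1{\beta^2L}\,\Pi_zY_z\Pi_z
    \le\frac{\lambda}{\gamma\beta^2L^2}I=\gamma^2I.
  \end{equation*}
  The bins are disjoint, so the operators $V_z^\dagger V_z$ have
  orthogonal supports, and $\sum_zV_z^\dagger V_z\le\gamma^2I$. By the
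  triangle inequality, the operators
  \begin{equation*}
    M_z=(1+\gamma)^{-2}(U_z-V_z)^\dagger(U_z-V_z)
  \end{equation*}
  sum to at most $I$. Eve names $Z=z$ on the outcome $M_z$, and gives up
  on the remaining outcome.

  The two parts of the probe now interfere:
  \begin{equation}\label{eq:interfere}
    (U_z-V_z)\big(I\otimes\ket{\psi_w}\big)=\frac\alpha{\sqrt L}
    \begin{cases}
      \Pi_z(I-T_w),&w\in\mathcal B_z,\\
      \Pi_z,&w\notin\mathcal B_z.
    \end{cases}
  \end{equation}
  Let $P(c,k|w)$ be the classical channel. The joint probability of
  $(w,c,k,z)$ is $P(c,k|w)\Tr M_z(\rho_w\otimes\proj{\psi_w})$. By
  \eqref{eq:interfere}, the trace is at most $\frac1L\Tr\rho_w(I-T_w)$
  when $z=g(w,c)$, and at most $\frac1L\Tr\rho_w$ otherwise. Summing over
  the terms with $z=k$ gives
  \begin{equation*}
    L\Pr\{Z=K\}\le\xi+\zeta.
  \end{equation*}
  On the other hand, $\frac1L\sum_{z\ne g(w,c)}\Pi_z\ge(1-\gamma-1/L)I$.
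  So Eve names a value with probability at least
  \begin{equation*}
    \frac{(1-\eta)(1-\gamma-1/L)}{(1+\gamma)^2}\ge1-\eta-\frac1L-3\gamma.
  \end{equation*}
  The theorem follows from \eqref{eq:name}.\hfill$\square$
\end{proof}

The assumption on $g$ holds for any classical two-way protocol with
private randomness, when $W$ contains the data of both parties and $C$
is the transcript. Indeed, $K$ and $K'$ are then independent given
$(W,C)$, so that $\Pr\{K=K'\,|\,w,c\}\le\max_k\Pr\{K=k\,|\,w,c\}$. Let
$g$ be the most likely value of $K$, and give $K$ a fixed value on
abort. We may then take
\begin{equation}\label{eq:zeta}
  \zeta=\Pr\{\text{accept},K\ne K'\}.
\end{equation}
Disagreement is itself a failure, so a large $\zeta$ is of no help to
Alice and Bob. For the key in the example, with $n$ bits and
$\beta^2=\eta=\epsilon^2/4$, we can take $T_w=1$ and obtain the following
converse to Theorem~\ref{thm:half}.

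\begin{corollary}\label{cor:blackbox}
  For all $n$ and $0<\epsilon\le1$ there is an $\epsilon$-secure $n$-bit
  key for which every classical two-way post-processing, with $\ell$
  output bits and disagreement probability $\zeta$, has
  \begin{equation*}
    \pi\le\zeta+\epsilon^2/4+2^{-\ell}
    +3\big(2^{n-2\ell+2}/\epsilon^2\big)^{1/3}.
  \end{equation*}
\end{corollary}

The factor of two is not special to this example. For any state, a
literally secure key certifies that an ordinary key of about twice the
length could have been extracted.

\begin{theorem}\label{thm:double}
  \emph{(The factor of two holds for every state.)} Let the state of
  $WE$ be arbitrary, and let Eve in addition have an
  $(\eta,\beta)$-probe. Suppose that a post-processing as in
  Theorem~\ref{thm:attack} gives an $\ell$-bit key with
  $\pi\ge1-\epsilon$, where $\eta,\zeta\le\epsilon<1$. Then for every
  positive integer
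  \begin{equation*}
    m\le2\ell-2\log\tfrac1\beta-3\log\tfrac1\epsilon,
  \end{equation*}
  Universal$_2$ hashing of $W$ to $m$ bits achieves
  $\delta_m\le9\sqrt\epsilon$ against $E$.
\end{theorem}
\begin{proof}
  The condition on $m$ implies $2^{-\ell}\le\epsilon$, and that the last
  term in \eqref{eq:attack} is at most $3\epsilon$ for $\lambda=2^m$.
  Hence every list test of size $2^m$ has error at least $1-7\epsilon$.
  In other words,
  \begin{equation*}
    \max\Big\{\sum_w\Tr\rho_wT_w:\ 0\le T_w\le I,\ \sum_wT_w\le2^mI\Big\}
    \le7\epsilon.
  \end{equation*}
  This semidefinite program is strictly feasible. By duality there are
  $\sigma,\Delta_w\ge0$ with $\rho_w\le\sigma+\Delta_w$ and
  $2^m\Tr\sigma+\sum_w\Tr\Delta_w\le7\epsilon$. Now \eqref{eq:lhl} gives
  $\delta_m\le2\sqrt{14\epsilon}+\frac12\sqrt{7\epsilon}\le9\sqrt\epsilon$.
  \hfill$\square$
\end{proof}

In the other direction, suppose that Alice and Bob share $W$ and that
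$\delta_m\le\epsilon$. The hashed key is still
$(\epsilon+2\sqrt\eta)$-secure in the presence of an
$(\eta,\sqrt\eta)$-probe, and Theorem~\ref{thm:half} turns it into a
literally secure key of $\lfloor m/2\rfloor$ bits. The two theorems
therefore match for every shared string, up to logarithmic terms and a
polynomial change of the error.

\section{Key rates of QKD protocols}
\label{sec:rates}

It remains to see whether Eve can obtain a probe without being noticed.
By a \emph{fixed-basis protocol} we mean the following. A memoryless
channel is used for $n$ key signals and $t$ test signals. On each key
signal, Alice sends a state $\ket x$ from a fixed orthonormal basis,
with the values $x$ independent and identically distributed, and Bob
measures in a fixed orthonormal basis $\{\ket y\}$. The test signals can
be prepared and measured in any way. Their positions are chosen
independently of the signals, and are announced after transmission
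together with all test data. The rest of the protocol is classical, and
its rate is $R=\lim\ell/n$. The standard example, with $t=o(n)$, is BB84
with biased bases \cite{LCA}.

Below, $X$, $Y$ and $E$ denote Alice's value, Bob's outcome and the
environment of the honest channel, for one key signal.

\begin{theorem}\label{thm:rate}
  \emph{(Fixed-basis protocols.)} Consider fixed-basis protocols with
  $t=o(n)$, and assume one of the following.

  \emph{(a)} The post-processing is any two-way protocol whose
  disagreement probability on the honest channel tends to zero, and
  $R>\frac12H(XY|E)$.

  \emph{(b)} Alice publishes a Universal$_2$ hash of her string at rate
  $R_c<H(X|E)$, her key is any function of her string and of independent
  public randomness, and $R>\frac12(H(X|E)-R_c)$.

  \noindent Then there is an attack that changes the distribution of
  Alice's and Bob's data by $o(1)$ in trace distance, and for which
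  $\pi\to0$.
\end{theorem}
\begin{proof}
  Let $W=(X^n,Y^n)$ in case (a) and $W=X^n$ in case (b), and let $d$ be
  the alphabet size of one letter of $W$. Eve implements the honest
  channel and keeps its environment. She also prepares a control qubit
  $\sqrt{1-\eta}\ket0+\sqrt\eta\ket1$ with $\eta=1/n$. Controlled on
  $\ket1$, she applies $\ket x\mapsto\ket x\ket x$ to every channel
  input, and in case (a) also $\ket y\mapsto\ket y\ket y$ to every
  output. She keeps the copies. To Alice and Bob, this is a mixture in
  which the honest channel has weight $1-\eta$.

  When the test positions are announced, Eve undoes the copying there.
  Let $\ket+$ be the uniform superposition of $d$ letters. On the control
  and the copy registers of the test positions, she performs a
  measurement that has
  \begin{equation*}
    \proj0\otimes\bra{\text{blank}}^{\otimes t}+\proj1\otimes\bra+^{\otimes t}
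  \end{equation*}
  as one of its Kraus operators. Copying followed by $\bra+$ on the copy
  equals $d^{-1/2}$ times the identity. On this outcome the test signals
  therefore behave as on the honest channel, in both branches of the
  control. Their data is independent of the key signals, and counts as
  public randomness. On the key signals, Eve has an $(\eta,\beta)$-probe
  on $W$ with
  \begin{equation*}
    \beta^2=\eta\,d^{-t}=2^{-o(n)}.
  \end{equation*}

  In case (a), use Lemma~\ref{lem:lists}(a) and \eqref{eq:zeta}. In case
  (b) we have $\zeta=0$, and by (F2) the published hash is $o(1)$-close
  to uniform given Eve's environment. Apply Lemma~\ref{lem:lists}(a), and
  then Lemma~\ref{lem:lists}(b) with $\gamma=1/n$ for each hash seed. This
  gives a list test of size $n2^{n(H(X|E)-R_c+\kappa+o(1))}$ and error
  $o(1)$. Any further public message is ignored. In both cases, all terms
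  of \eqref{eq:attack} tend to zero when $\kappa$ is small
  enough.\hfill$\square$
\end{proof}

By the \emph{BB84 channel} we mean the qubit channel with independent
bit and phase flips, each of probability $Q$, where $Q<\frac12$ and
$h(Q)<\frac12$. With uniform inputs it has $H(XY|E)=H(X|E)=1-h(Q)$.
Reconciliation succeeds at any rate $R_c>h(Q)$. BB84 with $t=o(n)$ then
gives an $o(1)$-secure key against all attacks at any rate below
$1-h(Q)-R_c$, while accepting the honest channel with probability
tending to one \cite{SP,LCA,TL}. Theorems~\ref{thm:half}
and~\ref{thm:rate} now give the following.

\begin{corollary}\label{cor:bb84}
  \emph{(Half of the Shor-Preskill rate.)} Consider fixed-basis BB84
  with $t=o(n)$. Require $\pacc\to1$ on the BB84 channel, and
  $\varphi\to0$ under all attacks. With reconciliation by Universal$_2$
  hashing at a rate $h(Q)<R_c<1-h(Q)$, and any hash function for privacy
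  amplification, the supremum of achievable rates is
  $\frac12(1-h(Q)-R_c)$. As $R_c\downarrow h(Q)$ this becomes
  \begin{equation*}
    \tfrac12\big(1-2h(Q)\big).
  \end{equation*}
  No classical two-way post-processing exceeds $\frac12(1-h(Q))$. In
  particular, the optimum over all of them is exactly $\frac12$ when
  $Q=0$.
\end{corollary}

This attack is active, and relies on there being few tests. Close to
the Shor-Preskill rate, neither is needed. The measurement in the next
proof is the known one for excluding states generated by a group
\cite{PBR,Diebra}.

\begin{theorem}\label{thm:passive}
  \emph{(A passive attack.)} Let BB84, with any basis probabilities and
  any number of tests, produce $n$ sifted key bits $x$ over the BB84
  channel with $Q>0$. Let Alice publish $Ax$ and use the key $Bx$, where
  $A$ has $r$ rows, $B$ has $\ell$ rows, and together they form a public,
  uniformly random binary matrix of full row rank. Let $r/n\to R_c$ and
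  $(n-r-\ell)/n\to\mu$, and suppose that some $p\in(Q,\frac12)$ satisfies
  \begin{equation}\label{eq:passive}
    h(p)<1-R_c,\qquad h(Q)<\mu<\tfrac12\big(h(Q)+h(p)-D(p\|Q)\big).
  \end{equation}
  Then Eve, holding only the channel's environment and the transcript,
  can with probability $1-o(1)$ name a value that is certainly not the
  key. Hence $\pi\to0$.
\end{theorem}
\begin{proof}
  Let $q(u)=Q^{|u|}(1-Q)^{n-|u|}$. Once the bases are announced, Eve holds
  up to a known unitary the state
  $\sum_u\sqrt{q(u)}(-1)^{u\cdot x}\ket u$, together with the bit error
  pattern, which she ignores. Let $V_0$ be the row space of $A$, and $V$
  the joint row space of $A$ and $B$, of codimension $m=n-r-\ell$.

  Eve first measures which coset of $V$ contains $u$. The coset
  $u_0+V$ occurs with probability $q(u_0+V)$. It splits into the $L$
  classes $u_0+B^{\mathsf T}j+V_0$, $j\in\{0,1\}^\ell$. Let $a_j^2$ be the
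  $q$-weight of class $j$. Up to a sign, her unnormalized state is now
  \begin{equation*}
    \sum_j(-1)^{j\cdot K}a_j\ket{v_j},
  \end{equation*}
  where the orthonormal vectors $\ket{v_j}$ depend on $x$ only through
  the public value $Ax$. Suppose that
  \begin{equation}\label{eq:polygon}
    \sum_ja_j\ge2\max_ja_j.
  \end{equation}
  The $a_j$ are then the sides of a closed polygon, so
  $\sum_j\omega_ja_j=0$ for some complex numbers $\omega_j$ of modulus
  one. Eve measures in the orthonormal basis
  $\bra{m_z}=L^{-1/2}\sum_j\omega_j(-1)^{j\cdot z}\bra{v_j}$, and the
  outcome $z=K$ has amplitude zero.

  It remains to prove \eqref{eq:polygon} with probability $1-o(1)$. We
  may generate the coset as $u_0+V$ with $u_0$ drawn from $q$, and fix
  $u_0$ of weight $(Q+o(1))n$. Over the choice of $V$, the mean of
  $q(u_0+V)$ is at most $q(u_0)+2^{-m}$. Since $\mu>h(Q)$, Markov's
  inequality gives, with probability $1-o(1)$,
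  \begin{equation}\label{eq:amax}
    \max_ja_j\le\sqrt{q(u_0+V)}\le2^{-n(h(Q)/2+o(1))}.
  \end{equation}

  Let $\mU$ be the set of strings of weight $\lfloor pn\rfloor$, so that
  $u_0\notin\mU$ for large $n$. The size of $\mU\cap(u_0+V)$ has mean
  \begin{equation*}
    \nu=|\mU|\,\frac{2^{n-m}-1}{2^n-1}=2^{n(h(p)-\mu+o(1))},
  \end{equation*}
  which tends to infinity by \eqref{eq:passive}. Given that one nonzero
  vector lies in $V$, or given that it lies in $V_0$, any other nonzero
  vector lies in $V$ with probability $(2^{n-m}-2)/(2^n-2)$. This is no
  more than the unconditional probability, and has two consequences.
  First, the variance of $|\mU\cap(u_0+V)|$ is at most $\nu$, so the set
  has at least $\nu/2$ elements with probability $1-o(1)$. Second, the
  expected number of pairs of its elements that lie in the same class is
  at most $\nu|\mU|2^{r-n}$, and this is $o(\nu)$ because $h(p)<1-R_c$.
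  So with probability $1-o(1)$, at least $\nu/4$ classes meet $\mU$, and
  \begin{equation*}
    \sum_ja_j\ge\frac\nu4\,2^{-n(h(p)+D(p\|Q)+o(1))/2}
    =2^{n((h(p)-D(p\|Q))/2-\mu+o(1))}.
  \end{equation*}
  By \eqref{eq:passive}, this is exponentially larger than the bound in
  \eqref{eq:amax}.\hfill$\square$
\end{proof}

The function $h(p)-D(p\|Q)$ equals $h(Q)$ at $p=Q$ and has a positive
derivative there. So \eqref{eq:passive} can be met whenever $R_c$ and
$\mu$ are slightly above $h(Q)$, which is where BB84 is meant to
operate. For $Q=2\%$ and $R_c$ close to $h(Q)$, the choice $p=1/8$
covers the rates from $0.61$ up to $0.71$, while the Shor-Preskill rate
is about $0.717$.

The loss disappears if Eve is classical, and also if Alice and Bob use
quantum post-processing. Part (a) below is the usual balanced coloring
argument, cf.~\cite{AC}, and is included for comparison.

\begin{theorem}\label{thm:noloss}
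  \emph{(Two cases without loss of rate.)} Let $0<\epsilon<1$.

  \emph{(a)} If $E$ is classical, then hashing an $\epsilon$-secure
  $n$-bit key with a public, uniformly random function to
  $\ell\le n-2\log\frac1\epsilon-\log(2n+2\log\frac1\epsilon)$ bits gives
  $\varphi\le3\epsilon$.

  \emph{(b)} Let Alice and Bob hold $\ell$ qubits each, in an
  unnormalized accepted state $\rho_{AB}$ with
  $\Tr\rho_{AB}(I-\Phi)\le\epsilon$, where $\Phi$ projects on
  $\ket\Phi=L^{-1/2}\sum_k\ket{kk}$. Let Alice measure in a public,
  uniformly random one of $L+1$ mutually unbiased bases \cite{WF}, and Bob
  in its complex conjugate. Then $\varphi\le\epsilon+2\sqrt\epsilon$
  against a quantum Eve.
\end{theorem}
\begin{proof}
  (a) Let $N=2^n$. Write $P(e)$ for the probability of acceptance with
  $E=e$, and $P(k,e)$ for the same with also $K=K'=k$. The numbers
  $P'(k,e)=\min\{P(k,e),P(e)/N\}$ sum to at least $\pacc-\epsilon$. For
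  fixed $e$ and $z$, the sum $\sum_{k:f(k)=z}P'(k,e)$ has independent
  terms in $[0,P(e)/N]$, and its mean is
  $\frac1L\sum_kP'(k,e)\le P(e)/L$. By the Chernoff bound, it falls more
  than $\epsilon P(e)/L$ below its mean with probability at most
  $\exp(-\epsilon^2N/2L)\le\epsilon/L$. A union bound over $z$ gives
  \begin{equation*}
    \pi\ge L\sum_e\E_f\min_z\sum_{k:f(k)=z}P'(k,e)\ge\pacc-3\epsilon.
  \end{equation*}

  (b) We may give Eve a purification $\ket\Phi\ket e+\ket\chi$, where
  $\Phi\ket\chi=0$. Then $\|\chi\|^2\le\epsilon$ and
  $\|e\|^2\ge\pacc-\epsilon$. In the basis $b=\{\ket{b_k}\}$, her vector
  for the outcomes $(k,k)$ is $(e+d_k)/\sqrt L$, where
  $d_k=\sqrt L\,\langle b_k\bar b_k|\chi\rangle$. Each projector
  $P_b=\sum_k\proj{b_k\bar b_k}$ dominates $\Phi$, and unbiasedness gives
  $\Tr P_bP_{b'}=1$ for $b\ne b'$. So the projectors $P_b-\Phi$ are
  mutually orthogonal, and
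  \begin{equation*}
    \E_b\sum_k\|d_k\|^2=\frac L{L+1}\sum_b\bra\chi(P_b-\Phi)\ket\chi
    \le\epsilon.
  \end{equation*}
  Apply Lemma~\ref{lem:lower} for each $b$ and average.\hfill$\square$
\end{proof}

The entanglement distillation protocol of \cite{LC,SP,LCA} meets the
hypothesis of (b) against all attacks, with $\epsilon\to0$, at any rate
below $1-2h(Q)$. With a random final basis it is therefore literally
secure at the full Shor-Preskill rate. This is twice the rate in
Corollary~\ref{cor:bb84}, although the two protocols have the same rate
in trace distance.

\section{Mixtures that contain a perfect key}
\label{sec:mixture}

In Definition~\ref{def:literal} the good event depends on Eve's
measurement. A stronger reading is that it is decided before she
measures, so that the real state is $(1-\epsilon)$ times an ideal state
plus $\epsilon$ times some other state. Say that the output
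\emph{contains a perfect key with weight} $\omega$ if there is an
operator $\sigma\ge0$ with
\begin{equation*}
  \Tr\sigma=\omega\qquad\text{and}\qquad\rho_k\ge\sigma/L\quad\text{for all }k.
\end{equation*}
The stronger reading requires $\omega\ge\pacc-\epsilon$. The only change
from the dual operator $X$ in Lemma~\ref{lem:exclusion} is that
$\sigma$ must be positive. We will see that this makes key growing
impossible.

A \emph{finite protocol} starts from a shared classical secret and no
shared entanglement. It uses arbitrary local quantum operations, and a
fixed finite schedule of public messages and uses of quantum channels in
either direction. A channel has \emph{full Kraus rank} if its Kraus
operators span all linear maps from its input to its output. The BB84
channel with $Q>0$ is an example. Eve can give any channel this property
by mixing in an arbitrarily small amount of the completely depolarizing
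channel.

\begin{theorem}\label{thm:shannon}
  \emph{(Shannon's bound for mixtures.)} Consider a finite protocol with
  an $n$-bit pre-shared secret and $\ell$-bit output keys. If the quantum
  channels have full Kraus rank and Eve keeps their environments, then
  the output contains a perfect key with weight at most $2^{n-\ell}$.
\end{theorem}
\begin{proof}
  First consider a reference channel, in which Eve keeps the signal and
  delivers half of a fresh maximally entangled pair, keeping the other
  half. Its Kraus operators are proportional to $\ket j\bra i$ and form a
  basis of the linear maps. A minimal set of Kraus operators for the
  actual channel is another basis. So the two Stinespring isometries
  differ by an invertible operator on the environment. Let $F$ be the
  tensor product of these operators over all channel uses.

  With reference channels, the two laboratories are connected only
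  through the transcript $c$, and Eve's quantum system splits into a
  part from each laboratory. Suppose Alice runs the protocol with secret
  $s$, and Bob with a possibly different secret $s'$. Eve's unnormalized
  state for an accepting transcript $c$ and outputs $(k,k')$ is then a
  product $A_{s,k,c}\otimes B_{s',k',c}$ of positive operators. The
  parties never act on the environments, so with the actual channels it
  is $F(A_{s,k,c}\otimes B_{s',k',c})F^\dagger$. In particular,
  \begin{equation}\label{eq:norm}
    \sum_{k,k',c}\Tr F(A_{s,k,c}\otimes B_{s',k',c})F^\dagger\le1
    \qquad\text{for all }s,s'.
  \end{equation}

  Let $0\le\sigma\le L\rho_k$ for all $k$, and let $\sigma_c$ be the
  diagonal block of $\sigma$ for the transcript $c$. With $P$ the
  distribution of the secret, fix $c$ and put
  \begin{equation*}
    Y=\tfrac1LF^{-1}\sigma_c(F^{-1})^\dagger,\qquad
    A_k=\sum_sP(s)A_{s,k,c},\qquad B_k=\sum_{s'}B_{s',k,c}.
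  \end{equation*}
  Then for every $k$,
  \begin{equation*}
    0\le Y\le\sum_sP(s)A_{s,k,c}\otimes B_{s,k,c}\le A_k\otimes B_k.
  \end{equation*}
  We now use an operator form of the cut-and-paste argument for
  classical protocols \cite{BJKS}. If these operators are positive
  definite, (F3) gives, for all $k$ and $j$,
  \begin{align*}
    Y&\le(A_k\otimes B_k)\#(A_j\otimes B_j)=(A_k\#A_j)\otimes(B_j\#B_k)\\
    &=(A_k\otimes B_j)\#(A_j\otimes B_k)
    \le\tfrac12(A_k\otimes B_j+A_j\otimes B_k).
  \end{align*}
  In general the same bound follows by adding $\theta I$ to each $A_k$
  and $B_k$, adding $\theta^2I$ to $Y$, and letting $\theta\downarrow0$.
  Summing over $k$ and $j$ gives
  $L^2Y\le\sum_{k,j}A_k\otimes B_j$. Conjugate by $F$, take the trace and
  sum over $c$. By \eqref{eq:norm},
  \begin{equation*}
    L\Tr\sigma\le\sum_{s,s'}P(s)\le2^n.
  \end{equation*}
  \hfill$\square$
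\end{proof}

For $\ell\ge n$ the bound is reached without any communication. Each
party appends $\ell-n$ private random bits to a uniform shared secret,
and the key is perfect when these bits happen to agree.

\section{Conclusions}
\label{sec:conclusions}

The phrase ``perfect except with probability $\epsilon$'' has three
readings, and they have different prices. As a statement about a
coupling with an ideal system, it follows from the trace distance at no
cost. As a statement that a good event exists for each measurement, it
can always be made true by giving up half of the key. That price is
exact for classical post-processing of a shared string when Eve can add
a weak probe, and for fixed-basis BB84 with few tests and hashed
reconciliation. As a statement that the output state is a mixture, it
cannot be guaranteed by any finite protocol that grows key.

Two cases remain open. For fixed-basis BB84 with noise and arbitrary
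two-way post-processing, we have only placed the optimal rate between
$\frac12-h(Q)$ and $\frac12-\frac12h(Q)$. For protocols that draw key
from several bases, half of the ordinary rate is achievable, but we have
not determined the optimum.

These results do not weaken the composable security of QKD. Ruling out
one value among $2^\ell$ changes the probability of any event very
little, and the bounds of \cite{AL} for authentication stand. What the
results show is that the partial knowledge assumed in \cite{CL,AL} is of
a kind that really occurs. A provably secure protocol can leave Eve able
to exclude a key value in nearly every round, so the literal reading
should not be used as a step in a security argument unless it has been
paid for. For an authentication key the payment is small: by
Theorem~\ref{thm:half}, $\ell$ bits with literal failure probability at
most $5\epsilon$ can be made from $2\ell+\lceil\log\frac1\epsilon\rceil$
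bits of $\epsilon$-secure key.

\begin{thebibliography}{99}

\bibitem{AL} Abidin, A., Larsson, J.-\AA.: Direct proof of security of
Wegman-Carter authentication with partially known key. Quantum Inf.
Process. 13, 2155--2170 (2014)

\bibitem{AC} Ahlswede, R., Csisz\'ar, I.: Common randomness in
information theory and cryptography, Part II: CR capacity. IEEE Trans.
Inf. Theory 44, 225--240 (1998)

\bibitem{BJOP} Bandyopadhyay, S., Jain, R., Oppenheim, J., Perry, C.:
Conclusive exclusion of quantum states. Phys. Rev. A 89, 022336 (2014)

\bibitem{BJKS} Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An
information statistics approach to data stream and communication
complexity. J. Comput. Syst. Sci. 68, 702--732 (2004)

\bibitem{BHLMO} Ben-Or, M., Horodecki, M., Leung, D.W., Mayers, D.,
Oppenheim, J.: The universal composable security of quantum key
distribution. In: TCC 2005. LNCS, vol. 3378, pp. 386--406 (2005)

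\bibitem{BB84} Bennett, C.H., Brassard, G.: Quantum cryptography: Public
key distribution and coin tossing. In: Proc. IEEE Int. Conf. on
Computers, Systems and Signal Processing, pp. 175--179 (1984)

\bibitem{Bhatia} Bhatia, R.: Positive Definite Matrices. Princeton
University Press (2007)

\bibitem{CL} Cederl\"of, J., Larsson, J.-\AA.: Security aspects of the
authentication used in quantum cryptography. IEEE Trans. Inf. Theory 54,
1735--1741 (2008)

\bibitem{DR} Datta, N., Renner, R.: Smooth entropies and the quantum
information spectrum. IEEE Trans. Inf. Theory 55, 2807--2815 (2009)

\bibitem{Diebra} Diebra, A., Llorens, S., Bagan, E., Sent\'is, G.,
Mu\~noz-Tapia, R.: Quantum state exclusion for group-generated ensembles
of pure states. Preprint (2025)

\bibitem{FSWR} Ferradini, C., Sandfuchs, M., Wolf, R., Renner, R.:
Defining security in quantum key distribution. arXiv:2509.13405 (2025)

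\bibitem{GHNW} George, I., Hirche, C., Nuradha, T., Wilde, M.M.: Quantum
Doeblin coefficients: Interpretations and applications. arXiv:2503.22823
(2025)

\bibitem{Hirota} Hirota, O.: Incompleteness and limit of quantum key
distribution theory. arXiv:1208.2106 (2012)

\bibitem{LC} Lo, H.-K., Chau, H.F.: Unconditional security of quantum key
distribution over arbitrarily long distances. Science 283, 2050--2056
(1999)

\bibitem{LCA} Lo, H.-K., Chau, H.F., Ardehali, M.: Efficient quantum key
distribution scheme and a proof of its unconditional security.
J. Cryptology 18, 133--165 (2005)

\bibitem{PR} Portmann, C., Renner, R.: Cryptographic security of quantum
key distribution. arXiv:1409.3525 (2014)

\bibitem{PS} Powers, R.T., St{\o}rmer, E.: Free states of the canonical
anticommutation relations. Commun. Math. Phys. 16, 1--33 (1970)

\bibitem{PBR} Pusey, M.F., Barrett, J., Rudolph, T.: On the reality of the
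quantum state. Nature Phys. 8, 475--478 (2012)

\bibitem{RT} Regula, B., Tomamichel, M.: Rethinking quantum smooth
entropies: Tight one-shot analysis of quantum privacy amplification.
arXiv:2603.04493 (2026)

\bibitem{Renner} Renner, R.: Reply to recent scepticism about the
foundations of quantum cryptography. arXiv:1209.2423 (2012)

\bibitem{RK} Renner, R., K\"onig, R.: Universally composable privacy
amplification against quantum adversaries. In: TCC 2005. LNCS, vol. 3378,
pp. 407--425 (2005)

\bibitem{SP} Shor, P.W., Preskill, J.: Simple proof of security of the
BB84 quantum key distribution protocol. Phys. Rev. Lett. 85, 441--444
(2000)

\bibitem{SW} Singh, V., Wilde, M.M.: No-go theorem for probabilistic
one-way secret-key distillation. Preprint (2024)

\bibitem{TCR} Tomamichel, M., Colbeck, R., Renner, R.: A fully quantum
asymptotic equipartition property. IEEE Trans. Inf. Theory 55, 5840--5847
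(2009)

\bibitem{TH} Tomamichel, M., Hayashi, M.: A hierarchy of information
quantities for finite block length analysis of quantum tasks. IEEE Trans.
Inf. Theory 59, 7693--7710 (2013)

\bibitem{TL} Tomamichel, M., Leverrier, A.: A largely self-contained and
complete security proof for quantum key distribution. Quantum 1, 14 (2017)

\bibitem{WC} Wegman, M.N., Carter, J.L.: New hash functions and their use
in authentication and set equality. J. Comput. Syst. Sci. 22, 265--279
(1981)

\bibitem{WF} Wootters, W.K., Fields, B.D.: Optimal state-determination by
mutually unbiased measurements. Ann. Phys. 191, 363--381 (1989)

\bibitem{Yuen14} Yuen, H.P.: What the trace distance security criterion in
quantum key distribution does and does not guarantee. arXiv:1410.6945
(2014)

\bibitem{Yuen16} Yuen, H.P.: Security of quantum key distribution.
arXiv:1602.07602 (2016)

\end{thebibliography}

\end{document}
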